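\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Mult}{Mult}

\begin{document}
\title{Games with Quenched Gaussian Disorder:\\ How Many Players Must Randomize?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ players who all play one symmetric matrix game against each other, with payoffs perturbed by frozen Gaussian noise of strength $\Delta$ in each pairing. For independent noise and large $N$, the fate of a regular mixed Nash equilibrium is decided by one explicit number $\chi$. If $\chi>0$, as for every evolutionarily stable strategy, then with high probability it is realized by exact equilibria in which nobody randomizes. If $\chi<0$, the least possible number of randomizing players is asymptotic to $4|\chi|\sqrt N/(\Delta\ln N)$. A correlation of order $N^{-1/2}$ between the noise of two opponents shifts $\chi$ by an explicit amount. A fixed positive correlation removes the need to randomize, and a fixed negative one forces a positive fraction of the players to do so.
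\end{abstract}

\section{Introduction}

A mixed Nash equilibrium $x^*$ of a population can be read in two ways. Each individual may randomize, or each may hold a pure strategy, so that $x^*$ only records the frequencies of phenotypes~\cite{MS}. The second reading underlies evolutionary game theory. Harsanyi~\cite{Harsanyi} gave it a foundation: every regular mixed equilibrium is a limit of pure equilibria of games in which the players have small private payoff disturbances.

At the end of his paper on stochastic game dynamics, L\"assig~\cite{Lassig} proposed a different disturbance. Let the payoffs be random for each {\em pairing} of players, but constant in time. He suggested that such {\em quenched disorder} could change Nash equilibria in new ways. Mixed equilibria are the place to look. The disorder adds only a term of order $\sqrt N$ to a total payoff of order $N$, but at a mixed equilibrium the leading terms are tied. The disorder then decides who plays what, and each player's best reply depends on the individual choices of all the others.

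Here we solve this problem for Gaussian disorder, for every symmetric matrix game and every regular mixed equilibrium. Harsanyi's conclusion holds for some equilibria and fails for others. For independent disorder the criterion is the sign of a weighted trace $\chi$ of the payoff matrix, which is positive at evolutionarily stable strategies. When it is negative, we find how many players have to randomize, including the leading constant.

Earlier rigorous work on large games gives {\em approximate} pure equilibria~\cite{Kalai,AS}. The theorem of Azrieli and Shmaya~\cite{AS} allows an error which, in our setting, exceeds the whole disorder term. They also construct a zero-sum game with random pair payoffs that has no approximate pure equilibrium, a precursor of our Theorem~\ref{thm2}(c). Rinott and Scarsini~\cite{RS} showed that the sign of the correlation between players governs the number of pure equilibria when payoffs are independent from one profile to the next. McLennan and Berg~\cite{MB} computed the mean number of mixed equilibria of random two-player games.

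With two strategies, spin-flip symmetry and no underlying game, pure equilibria are the metastable states of a Sherrington-Kirkpatrick model. Their mean number was computed in refs.~\cite{TE,GRY}, and learning in this game is studied in refs.~\cite{GBB,CG}. Related second-moment arguments appear in work on partitions of random graphs and digraphs~\cite{MSS,ACKK}. Lattice games with quenched player types have been simulated in ref.~\cite{MM}. We know of no earlier criterion that tells which mixed equilibria of a given game can be purified by pair disorder, nor of a sharp law for the least number of randomizing players.

The main difficulty is existence. A second moment gives equilibria only with positive probability. The usual remedy is to identify the sources of the variance and condition on them~\cite{RW}. We use instead a zero-one law, which only requires the second moment to be analytic in the correlation between two copies of the disorder.

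Section~2 defines the model and states the theorems, and section~3 collects the Gaussian tools. Sections~4 and~5 prove the lower and upper bounds on the number of randomizing players. Examples follow in section~6 and a discussion in section~7.

\section{Classical Games and Quenched Disorder}

Let $A$ be the payoff matrix of a symmetric game with strategies $1,\dots,s$. Let $x^*$ be a symmetric Nash equilibrium with support $S=\{1,\dots,r\}$, $r\ge2$. We assume that it is {\em regular}. This means that strategies outside $S$ earn strictly less against $x^*$ than those in $S$, and that $A$ induces an isomorphism from $\{z\in\R^S:\sum_iz_i=0\}$ to $\R^S$ modulo constant vectors. In a generic game all symmetric equilibria are regular.

There are $N$ players, and $L=N-1$. If player $a$ uses $i$ and player $b$ uses $j$, then $a$ receives $A_{ij}+\Delta J_{ab}(i,j)$, where $\Delta>0$ is fixed. The $J_{ab}(i,j)$ are jointly Gaussian with mean zero and variance one. The two terms $J_{ab}(i,j)$ and $J_{ba}(j,i)$ of the same encounter have correlation $\gamma\in[-1,1]$, the {\em reciprocity}. All other correlations vanish.

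A profile $\sigma$ assigns a probability vector $\sigma_a\in\R^s$ to each player. Put $n=\sum_a\sigma_a$. The payoffs available to $a$ are the entries of
\begin{equation}
u_a(\sigma)=L^{-1/2}\sum_{b\ne a}(A+\Delta J_{ab})\sigma_b .
\end{equation}
The profile is a Nash equilibrium if each $\sigma_a$ is supported on the largest entries of $u_a(\sigma)$. A player is {\em pure} if $\sigma_a$ is a unit vector $e_i$, and a {\em mixer} otherwise. Fix a sufficiently small ball $U$ around $x^*$. Among the equilibria with $n/N\in U$, let
\[
Z_N=\text{number of equilibria without mixers},\qquad
R_N=\text{least number of mixers},
\]
with $R_N=\infty$ if there is no such equilibrium.

For $h\in\R^S$, let $p_i(h)$ be the probability that $i$ maximizes $h+g$, where $g$ is a standard Gaussian vector. Then $p$ is the gradient of $\Psi(h)=\E\max_i(h_i+g_i)$. Modulo constants, $\Psi$ has a positive definite Hessian, and $\Psi(h)-x\cdot h$ is coercive for every positive probability vector $x$. So $p$ is a diffeomorphism from $\R^S$ modulo constants to the open simplex; see also ref.~\cite{HS}. Put $h^*=p^{-1}(x^*)$. With $\varphi$ and $\Phi$ the normal density and distribution function, define for $i\ne j$ in $S$
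\[
w_{ij}=-\partial_jp_i(h^*)=\int\varphi(t-h_i^*)\,\varphi(t-h_j^*)\prod_{l\in S\setminus\{i,j\}}\Phi(t-h_l^*)\,dt>0 .
\]
This is the density of players who are torn between $i$ and $j$. The two constants of the theory are
\begin{align}
\chi&=-\sum_i\nabla p_i(h^*)\cdot Ae_i=\sum_{i<j}w_{ij}\,(A_{ij}+A_{ji}-A_{ii}-A_{jj}),\label{chi}\\
w&=\sum_i\partial_ip_i(h^*)=2\sum_{i<j}w_{ij},\label{w}
\end{align}
with all indices in $S$. We write w.h.p.\ for ``with probability tending to one'', and $O_P(1)$ for a tight sequence.

\begin{theorem}\label{thm1}
Let $x^*$ be a regular mixed equilibrium, and let $\gamma=0$.

{\rm(a)} If $\chi>0$, then $R_N=0$ w.h.p., and
\[
\ln Z_N=\frac\chi\Delta\sqrt N-\frac{r-1}2\ln N+O_P(1).
\]

{\rm(b)} If $\chi\le0$, then $Z_N=0$ w.h.p., and
\[
\frac{\ln N}{\sqrt N}\,R_N\longrightarrow\frac{4|\chi|}\Delta\qquad\text{in probability.}
\]
\end{theorem}

This is the case $\gamma=0$ of the next theorem, in which $\gamma$ may depend on $N$.

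\begin{theorem}\label{thm2}
Let $x^*$ be a regular mixed equilibrium. Put $\theta=\gamma\sqrt N$ and $\Gamma=\chi/\Delta+w^2\theta/2$.

{\rm(a)} Suppose that $\theta$ is bounded. Then
\[
\frac{\ln N}{\sqrt N}\,R_N-4\max(-\Gamma,0)\longrightarrow0\qquad\text{in probability.}
\]
If $\Gamma\le0$, then $Z_N=0$ w.h.p. If $\Gamma\sqrt N/\ln N\to\infty$, then $\ln Z_N=\Gamma\sqrt N-\frac{r-1}2\ln N+O_P(1)$.

{\rm(b)} If $\theta\to+\infty$, in particular for fixed $\gamma>0$, then $R_N=0$ w.h.p.

{\rm(c)} For fixed $\gamma<0$ there is $\beta>0$ such that $R_N\ge\beta N$ w.h.p.
\end{theorem}

In the proofs we set $\Delta=1$ by rescaling $A$. Then
\begin{equation}
u_a(\sigma)=h(n)-\frac{A\sigma_a}{\sqrt L}+g_a(\sigma),\qquad h(n)=\frac{An}{\sqrt L},\qquad g_a(\sigma)=\frac1{\sqrt L}\sum_{b\ne a}J_{ab}\sigma_b,
\label{u}
\end{equation}
and for $a\ne b$
\begin{equation}
\Cov\big(g_a(\sigma),g_a(\sigma')\big)=\frac IL\sum_{a'\ne a}\sigma_{a'}\cdot\sigma'_{a'},\qquad
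\Cov\big(g_a(\sigma),g_b(\sigma')\big)=\frac\gamma L\,\sigma'_a\sigma_b^{T}.
\label{cov}
\end{equation}
Only payoff differences matter. When we work within $S$, we take $h(n)$ modulo constants. By regularity it is then an invertible linear function of $(n-Nx^*)/\sqrt L$.

We choose $U$ so small that the ball of twice the radius has three properties. In it, $x_1$ and $x_2$ are bounded below. Every strategy in $S$ beats every strategy outside $S$ by a fixed amount. Finally, its points supported on $S$ lie in $p(\{|h-h^*|<1\})$. The letters $c,C$ denote positive constants independent of $N$.

\section{Gaussian Fluctuations}

We begin with the zero-one law. Two ingredients of its proof are old: rotating one Gaussian vector into another (as in ref.~\cite{Kane}), and the fact that an analytic covariance gives analytic sample paths~\cite{Belyaev}.

\begin{lemma}\label{zeroone}
Let $Y_N\ge0$ be a square integrable function, with positive mean, of a standard Gaussian vector $\xi$ whose dimension may depend on $N$. With $\xi'$ an independent copy, put
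\[
K_N(\rho)=\E\big[Y_N(\xi)\,Y_N(\rho\xi+\sqrt{1-\rho^2}\,\xi')\big]\big/(\E Y_N)^2 .
\]
Suppose that $K_N\to K$ pointwise on an interval $[\rho_0,1]$ with $0<\rho_0<1$, and that $K$ is real analytic in a neighborhood of this interval. Then $\ln(Y_N/\E Y_N)=O_P(1)$.
\end{lemma}

\begin{proof}
Markov's inequality controls the upper tail. For the lower tail we may pass to subsequences. The Hermite expansion gives $K_N(\rho)=\sum_la_{N,l}\rho^l$ with $a_{N,l}\ge0$, and we may assume $a_{N,l}\to a_l$. Then $K(\rho)=\sum_la_l\rho^l$ for $\rho_0\le\rho<1$. Letting $\rho\uparrow1$ gives $\sum_la_l=K(1)=\lim\sum_la_{N,l}$, so the coefficients converge in $\ell^1$. The limit series has nonnegative coefficients and is regular at $1$. By Pringsheim's theorem, $a_l$ decays exponentially.

Consider the stationary process on the circle
\[
X_N(\phi)=Y_N(\xi\cos\phi+\xi'\sin\phi)/\E Y_N .
\]
Its two-point function is $K_N(\cos(\phi-\phi'))$. The Fourier coefficients of $\cos^l\phi$ are nonnegative, add up to one, and vanish beyond frequency $l$. Hence
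\[
\sum_{|j|>D}\E|\hat X_N(j)|^2\le\sum_{l>D}a_{N,l}.
\]
So $X_N$ is tight in $L^2$ of the circle. Let $X$ be a limit in law. By Fatou's lemma $\E|\hat X(j)|^2$ decays exponentially, so $X$ is almost surely real analytic. It therefore has finitely many zeros or vanishes identically. Let $\pi_0=\PP(X\equiv0)$. Uniform integrability gives $\E\hat X(0)=1$, so $\pi_0<1$.

Put $\psi_b(x)=\max(0,1-|x|/b)$, and let $\int$ denote the average over $\phi$. The values $X_N(\phi)$ and $X_N(\phi+\pi/2)$ are independent. Therefore
\[
\E\int\psi_b(X_N(\phi))\,\psi_b(X_N(\phi+\pi/2))=\Big(\E\int\psi_b(X_N(\phi))\Big)^2 .
\]
Both integrals are bounded continuous functionals on $L^2$, so the identity holds for $X$. As $b\to0$ it becomes $\pi_0=\pi_0^2$. Thus $\pi_0=0$, and
\[
\limsup_N\PP(X_N(0)\le b/2)\le2\,\E\int\psi_b(X(\phi))\longrightarrow0\qquad(b\to0).\qedhere
\]
\end{proof}

At $\gamma=0$ the {\em rows} $(J_{ab})_{b\ne a}$ of different players are independent. The next two lemmas compare bounded $\theta$ with this case, first roughly and then precisely.

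\begin{lemma}\label{holder}
Let $\theta$ be bounded. Consider $e^{O(N)}$ events, each of the form $\bigcap_aE_a$ with $E_a$ determined by row $a$. If their probabilities at $\gamma=0$ add up to $W$, then their actual probabilities add up to at most $e^{O(\sqrt N)}W^{1/(1+|\gamma|)}$. A row may be enlarged by the same row of an independent copy of $J$, and by independent Gaussian variables.
\end{lemma}

\begin{proof}
We use the Gaussian H\"older inequality~\cite[Theorem~1]{CDP}: if the covariance of a Gaussian family $(V_a)$ is at most $\lambda$ times its block diagonal part, then $\E\prod_af_a(V_a)\le\prod_a\|f_a(V_a)\|_\lambda$ for $f_a\ge0$. Here $\lambda=1+|\gamma|$, so $\PP(\bigcap E_a)\le(\prod\PP(E_a))^{1/\lambda}$. Sum over the events with the ordinary H\"older inequality.
\end{proof}

Call a Gaussian vector $V\in\R^d$ and a set $F$ {\em tame} if the mean, the covariance and its inverse are bounded, and $F$ is convex, has interior points, and meets a fixed ball. The law of $V$ given $V\in F$ is then uniformly log-concave with bounded mode, so its moments are bounded. Consequently the derivatives of $\ln\PP(V\in F)$ in the mean and covariance are bounded to every fixed order, however thin $F$ is.

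\begin{lemma}\label{rank}
Let $V_1,\dots,V_N$ be jointly Gaussian, with $(V_a,F_a)$ uniformly tame. Suppose that $\Cov(V_a,V_b)=N^{-3/2}U_aBU_b^T$ for $a\ne b$, where $U_a$ and $B=B^T$ are bounded matrices of fixed size. Let $\ell$ and $H$ be the gradient and Hessian at $0$ of
$\Lambda(z)=N^{-1}\sum_a\ln\PP(V_a+U_az\in F_a)$. Then, uniformly,
\begin{equation}
\ln\frac{\PP(V_a\in F_a\text{ for all }a)}{\prod_a\PP(V_a\in F_a)}=\frac{\sqrt N}2\,\ell\cdot B\ell+\frac12\,(B\ell)\cdot H(B\ell)+o(1).
\label{corr}
\end{equation}
\end{lemma}

\begin{proof}
In the definition of $\Lambda$, subtract $N^{-3/2}U_aBU_a^T$ from the covariance of $V_a$. By tameness this changes $N\Lambda(0)$ and the right side of (\ref{corr}) by $o(1)$. The function $f(z)=\exp N\Lambda(N^{-3/4}z)$ is a product of Gaussian integrals. It extends to an entire function with
\[
|f(z)|\le\exp(CN^{-1/2}|\mathrm{Im}\,z|^2)\,f(\mathrm{Re}\,z).
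\]
Write $B=B_+-B_-$ with $B_\pm\ge0$ bounded, and let $\zeta=\zeta_++i\zeta_-$ with independent centered Gaussians of covariances $B_\pm$. The joint probability equals $\E f(\zeta)$. This is the Hubbard-Stratonovich identity, checked by comparing the Fourier transforms of the joint densities.

Put $\lambda=N^{1/4}\ell$ and $f_1(z)=e^{-\lambda\cdot z}f(z)/f(0)$. Shifting the contours gives
\[
\E f(\zeta)=f(0)\,e^{\lambda\cdot B\lambda/2}\,\E f_1(\zeta+B\lambda).
\]
By Pr\'ekopa's theorem~\cite{Prekopa}, $\Lambda$ is concave, so $f_1\le1$ at real points. Hence $|f_1(\zeta+B\lambda)|\le\exp(CN^{-1/2}|\zeta_-|^2)$. For bounded $\zeta$, Taylor's formula gives $\ln f_1(\zeta+B\lambda)=\frac12(B\ell)\cdot H(B\ell)+O(N^{-1/4})$. Dominated convergence finishes the proof.
\end{proof}

Sums over pure strategies will be evaluated as follows. Suppose $N'$ players fall into $T$ types with weights $\pi_1,\dots,\pi_T$, and put $\Omega=\sum_l\pi_l$. The assignments with counts $M=(M_l)$ have total weight
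\begin{equation}
\frac{N'!}{\prod_lM_l!}\prod_l\pi_l^{M_l}=\Omega^{N'}\Mult(M;\pi/\Omega)\le\Omega^{N'}\exp\Big(-\frac{N'}2\Big|\frac M{N'}-\frac\pi\Omega\Big|^2\Big),
\label{mult}
\end{equation}
where $\Mult$ is the multinomial probability and the bound follows from Pinsker's inequality. If all $M_l\ge cN'$, Stirling's formula improves it by a factor $C{N'}^{-(T-1)/2}$.

\section{The Need to Randomize}

\begin{proposition}\label{lower}
Let $\theta$ be bounded. Then $\E Z_N\le CN^{-(r-1)/2}e^{\Gamma\sqrt N}$, and for every $\alpha>0$
\[
\PP\big(R_N\le\alpha\sqrt N/\ln N\big)\le o(1)+\exp\big((\Gamma+\alpha/4+o(1))\sqrt N\big).
\]
\end{proposition}

\begin{proof}
A {\em candidate} consists of a set $\mathcal B$ of $j\le\alpha\sqrt N/\ln N$ players, a set $T_b$ of at least two strategies for each $b\in\mathcal B$, a probability vector $\sigma_b$ on $T_b$ with entries in $N^{-2}\mathbb Z$, and pure strategies for the other $N'=N-j$ players. We require $n/N$ to lie within $1/N$ of $U$. There are $e^{O(\sqrt N)}$ choices of the data on $\mathcal B$. A candidate is {\em viable} if each pure player's strategy, and each strategy in each $T_b$, is within $1/N$ of a best reply.

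Fix the data on $\mathcal B$ and the counts $M$ of the pure players. Let $\pi_i$ be the probability that a pure player using $i$ meets this condition. By (\ref{u}) and (\ref{cov}), $\pi_i$ differs by $O(N^{-1/2})$ from the probability that $i$ maximizes $h(n)+g$. In particular $\Omega^{N'}=e^{O(\sqrt N)}$.

{\em Step 1: remote candidates.} A given player finds a strategy outside $S$ nearly optimal with probability at most $e^{-cN}$. If only $S$ is used but $|h(n)-h^*|>1$, then $|M/N'-\pi/\Omega|\ge c$ by the choice of $U$. So by (\ref{mult}), viable candidates of either kind have expected number at most $e^{-cN}$ at $\gamma=0$. Lemma~\ref{holder} extends this to bounded $\theta$. For the remaining candidates we drop all conditions that involve strategies outside $S$, and redefine $\pi_i$ accordingly.

{\em Step 2: the sum over pure players.} Put $z=\sqrt N(h(n)-h^*)$, so that $|z|\le\sqrt N$. As $M$ varies, $z$ runs through a translate of a lattice with spacing of order one. By regularity $M/N'=x^*+O(N^{-1/2})$, and therefore
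\[
\sqrt N\,|M/N'-\pi/\Omega|\ge c|z|-C .
\]
Without the term $-Ae_i/\sqrt L$ in (\ref{u}) and the tolerance $1/N$, the $\pi_i$ would add up to exactly one. Taylor's formula and (\ref{chi}) thus give
\[
N'\ln\Omega=\chi\sqrt N+O(1+|z|).
\]
Let $d=\sum_b(|T_b|-1)$. The {\em gap vector} in $\R^d$ lists, for each $b\in\mathcal B$, the payoff differences between the first strategy of $T_b$ and the others. Require it to lie in a given cube of side $\eps$ inside $[-1,1]^d$. The product of the corresponding probabilities over $b\in\mathcal B$ is at most $(C\eps)^d$.

Lemma~\ref{rank} applies with $U_a=\sigma_a$ and $B=\theta N/L$. By (\ref{w}), $\ell=w+O((1+|z|)/\sqrt N)$. So (\ref{corr}) equals $\frac12w^2\theta\sqrt N+O(1+|z|)$. Summing (\ref{mult}) over $z$, we see that for fixed data on $\mathcal B$ the expected number of viable candidates with gap vector in the cube is at most
\begin{equation}
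CN^{-(r-1)/2}\,e^{\Gamma\sqrt N}\,(C\eps)^d .
\label{cube}
\end{equation}
The case $j=0$, together with Step~1, is the bound on $\E Z_N$.

{\em Step 3: rounding.} By the standard net bound and a union bound, w.h.p.\ the block $(J_{ab})_{a,b\in\mathcal B}$ has operator norm at most $C\sqrt{|\mathcal B|\ln N}$ for all sets $\mathcal B$. Assume this. Take an equilibrium with $1\le j\le\alpha\sqrt N/\ln N$ mixers, and round their strategies to the grid within their supports $T_b$. All payoffs change by $o(1/N)$, so we obtain a viable candidate.

Before rounding, the gap vector was zero. Put $\eps=N^{-2}\sqrt{j\ln N/N}$. The terms $g_a$ and $A\sigma_a/\sqrt L$ in (\ref{u}) move it by at most $C\eps\sqrt j$ in Euclidean norm. The change in $n$ can be specified to within $CN^{-2}$ from a list of $N^C$ vectors. Hence the new gap vector lies in one of $N^C$ deterministic balls of radius $C\eps\sqrt j$, all close to the origin. Since $j\le d\le sj$, each ball is covered by $C^j$ cubes of side $\eps$.

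There are at most $(CN/j)^j$ choices of $\mathcal B$ and the supports, and then $(2N^2)^d$ grid points. Note that $N^2\eps\to0$ and $d\ge j$. By (\ref{cube}), the expected number of candidates in question is at most
\[
N^C\Big(\frac{CN}j\Big)^j\Big(C\sqrt{\frac{j\ln N}N}\Big)^je^{\Gamma\sqrt N}\le N^C\Big(\frac{CN\ln N}j\Big)^{j/2}e^{\Gamma\sqrt N}.
\]
This increases with $j$ in our range. At $j=\alpha\sqrt N/\ln N$ it equals $\exp((\Gamma+\alpha/4+o(1))\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(c)]
W.h.p.\ the whole matrix $J$ has norm at most $C\sqrt N$. Suppose $\sigma$ is an equilibrium with $n/N\in U$ and at most $\beta N$ mixers. Replace each mixed strategy by a pure one in its support, obtaining $\bar\sigma$. Then $\sum_a|g_a(\sigma)-g_a(\bar\sigma)|^2\le C\beta N$. Approximate $h(n)\in\R^s$ within $1/N$ by a point $h$ of a fixed net of size $N^C$. Apart from $C\sqrt\beta N$ exceptions, each player's strategy in $\bar\sigma$ comes within $3\beta^{1/4}$ of maximizing $h+g_a(\bar\sigma)$.

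Fix $h$, $\bar\sigma$ and the exceptional set. By (\ref{cov}), the variables $\bar\sigma_a\cdot g_a(\bar\sigma)$ have mutual covariance $\gamma/L$, and there are no other correlations. Add to each of them the same term $\sqrt{|\gamma|/L}\,\zeta$, with $\zeta$ an independent standard Gaussian. This makes all entries independent, with variance $1+O(1/N)$. For fixed $\tau>0$ and large $N$, the added term exceeds $\tau$ with probability at least $e^{-\tau^2N/|\gamma|}$. If it does, and $3\beta^{1/4}\le\tau/2$, then each nonexceptional player's strategy wins by a margin $\tau/2$.

Let $\pi_i$ be the probability of this for a player using $i$. We claim that the weight (\ref{mult}) of the nonexceptional players is at most $e^{-c_1\tau N}$ for small $\tau$, with $c_1$ independent of $h$, $\tau$ and $\beta$. Strategies $1$ and $2$ both have frequency at least some $c_0>0$ among these players. If one of them maximizes $h+g$ with probability below $c_0/2$, ignore the margin, and (\ref{mult}) gives $e^{-cN}$. Otherwise $h_1$ and $h_2$ are within a constant of $\max_ih_i$. Then with probability at least $c\tau$ no strategy wins by $\tau/2$, so $\Omega\le1-c\tau$. This proves the claim.

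The exceptional players and their strategies can be chosen in $e^{\omega(\beta)N}$ ways, where $\omega(\beta)\to0$ as $\beta\to0$. A union bound gives
\[
\PP(R_N\le\beta N)\le o(1)+N^C\exp\big(N(\tau^2/|\gamma|+\omega(\beta)-c_1\tau)\big).
\]
Choose first $\tau$ and then $\beta$ small.
\end{proof}

\section{Equilibria with Few Mixers}

We first construct profiles in which the mixers are almost indifferent, and then correct them. Until the end of Proposition~\ref{upper}, $\theta$ is bounded. There are two settings:
\begin{itemize}
\item[(I)] $k=0$, $0\le t=O(1/N)$, $\kappa\ge0$ is fixed, and $(\Gamma-\kappa w)\sqrt N/\ln N\to\infty$;
\item[(II)] $k=\lceil\alpha\sqrt N/\ln N\rceil$ with $\alpha>0$, $t=\kappa=0$, and $\liminf(\Gamma+\alpha/4)>0$.
\end{itemize}
Here $k$ is the number of mixers. The parameters $t$ and $\kappa$ are needed only for Theorem~\ref{thm2}(b).

Let $\eps=N^{-11}$. Group the vectors $y\in(\eps\mathbb Z\cap[\frac14,\frac34])^k$ by their coordinate sum, and let $\mathcal Y$ be a largest group. Then $|\mathcal Y|\ge N^{-C}(3\eps)^{-k}$. Let $\Sigma$ consist of the profiles in which some set $\mathcal B$ of $k$ players uses the strategies $y_be_1+(1-y_b)e_2$ with $y\in\mathcal Y$, while the others use pure strategies in $S$ with prescribed counts. The vector $n$ is the same throughout $\Sigma$. We choose the counts so that $n=Nx^*+\sqrt L\,z^*+O(1)$, where $z^*\in\R^S$ has sum zero and $Az^*=h^*$ modulo constants. Then $h(n)=h^*+O(N^{-1/2})$.

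Let $\eta_{aj}$ be further independent standard Gaussians. For a pure player $a$ using $i$, modify the payoffs (\ref{u}) in three ways: multiply $g_a$ by $\sqrt{1-t}$, add $\sqrt t\,\eta_{aj}$ to each entry $j\ne i$, and subtract $\kappa/\sqrt N$ from entry $i$. This player is {\em satisfied} if entry $i$ exceeds all others by at least $N^{-2}$. A mixer is satisfied if entries $1$ and $2$ of $u_a$ differ by at most $\eps$, and entry $1$ exceeds the entries $j>2$ by at least $N^{-2}$. A profile is {\em good} if all players are satisfied. Let $Y$ be the number of good profiles in $\Sigma$.

Let $p_*\asymp\eps$ be the probability that $h^*+g$ meets the mixer's conditions within $S$. Put
\[
m_N=\binom Nk|\mathcal Y|\,p_*^k\;N^{-(r-1)/2}\,e^{(\Gamma-\kappa w)\sqrt N}.
\]
We have $\binom Nk|\mathcal Y|p_*^k\ge N^{-C}(cN/k)^k$, and in setting (II) $\frac k2\ln(N/k)=(\alpha/4+o(1))\sqrt N$. So in both settings
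\begin{equation}
\frac{m_N}{N^C(CN/k)^{k/2}}\longrightarrow\infty\qquad\text{for every }C,
\label{large}
\end{equation}
where factors with exponent $k=0$ are read as one. Also $m_N=e^{O(\sqrt N)}$.

\begin{proposition}\label{upper}
In both settings, $\E Y\asymp m_N$ and $\ln(Y/m_N)=O_P(1)$.
\end{proposition}

\begin{proof}
We may pass to a subsequence along which $\theta$, $Nt$ and $\sqrt N(h(n)-h^*)$ converge. Call the last limit $b^*$. Until Step~6 we ignore strategies outside $S$. We shall verify the hypothesis of Lemma~\ref{zeroone}. The second moment there is the sum, over pairs $(\sigma,\sigma')\in\Sigma^2$, of the probability that $\sigma$ is good for $(J,\eta)$ and $\sigma'$ is good for a $\rho$-correlated copy.

{\em Step 1: the typical overlap.} Let $h$ be bounded, let $g$ have independent centered Gaussian entries of variance in $[\frac12,1]$, and let $\zeta$ be an independent standard Gaussian vector. Put $g'=\lambda g+\beta\zeta$, where $0\le\beta\le1$ and $|\lambda-1|\le2\beta$. Then
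\begin{equation}
\PP(i\text{ maximizes }h+g\text{ but not }h+g')\ge c\beta .
\label{loss}
\end{equation}
Indeed, fix $j\ne i$. With probability at least $c\beta$, $g$ is bounded, $i$ is the maximizer, and $j$ trails by less than $\beta$. The order is then reversed if $\zeta_j-\zeta_i$ exceeds a constant.

Let $P_{ij}(q)$ be the probability that $i$ maximizes $h^*+g$ and $j$ maximizes $h^*+g'$, for standard Gaussian vectors with correlation $q$. The function $G=\tr P$ is an overlap map of the kind used for random networks in ref.~\cite{DP}. By the Hermite expansion it is a power series with nonnegative coefficients, hence convex on $[0,1]$. We have $G(0)>0$ and $G(1)=1$, and (\ref{loss}) gives $1-G(q)\ge c\sqrt{1-q}$. So $G$ has exactly one fixed point $q_1$ in $[0,1)$, and $G'(q_1)<1$.

For $\rho<1$, convexity shows that $q=G(\rho q)$ has a unique solution $q_\rho$ in $[0,1]$. By the implicit function theorem, $q_\rho$ continues analytically through $\rho=1$. From now on $\rho$ lies in a small interval $[\rho_0,1]$. The matrix $Q_\rho=P(\rho q_\rho)$ has positive entries. It is the only probability matrix with
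\begin{equation}
Q=P(\rho\tr Q),
\label{fix}
\end{equation}
except that $\mathrm{diag}(x^*)$ is a second solution when $\rho=1$.

{\em Step 2: typical pairs.} Fix the {\em outer data} of a pair: the sets of mixers $\mathcal B,\mathcal B'$, and both strategies of each player in $\mathcal B\cup\mathcal B'$. The other $N'=N-O(k)$ players are pure in both profiles. Let $M_{ij}$ count those who use $i$ in $\sigma$ and $j$ in $\sigma'$. Put $\delta=N^{-1/2}$ and
\[
M/N'=Q_\rho+\delta\nu .
\]
The outer data fix the row and column sums of $M$. Since $k=o(\sqrt N)$, those of $\nu$ tend to $z^*$.

By (\ref{u}) and (\ref{cov}), a player of type $(i,j)$ is satisfied in both profiles with probability $\pi_{ij}=\Pi_{ij}(\omega,\delta)+o(1/N)$. Here
\[
\omega=\Big(h(n),\ \frac{|\sigma|^2-1}L,\ \frac{|\sigma'|^2-1}L,\ \frac{\rho\,\sigma\cdot\sigma'}L\Big)=\omega_0+\delta\,(b^*,0,0,\rho\tr\nu)+o(\delta)
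\]
collects the mean, variances and covariance common to all types, and $\omega_0=(h^*,1,1,\rho q_\rho)$. The second argument of $\Pi_{ij}$ carries the remaining terms. These are the shifts $-\delta(A+\kappa I)e_i$ and $-\delta(A+\kappa I)e_j$ of the two means, and covariance corrections of order $\delta^2$, which come from $t$ and from omitting the player's own contribution to $\sigma\cdot\sigma'$.

Each $\Pi_{ij}$ is a nondegenerate Gaussian integral over a fixed cone, so it is analytic in $(\omega,\delta,\rho)$ near the point considered. At $\delta=0$ the Gaussian law is the same for all types and the cones partition the space. Summing over one index and using (\ref{chi}) and (\ref{w}) gives the derivative in $\delta$. Thus
\[
\sum_{i,j}\Pi_{ij}(\omega,0)=1,\qquad\partial_\delta\sum_{i,j}\Pi_{ij}(\omega_0,0)=2(\chi-\kappa w).
\]
For bounded $\nu$, Taylor's formula now yields
\begin{align}
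N'\ln\Omega&=2(\chi-\kappa w)\sqrt N+a_1(\nu)+o(1),\label{e1}\\
\sqrt N\,(M/N'-\pi/\Omega)&=\nu-\rho P'(\rho q_\rho)\tr\nu+a_2+o(1).\label{e2}
\end{align}
Here $a_2$ is constant in $\nu$, while $a_1$, like $a_3$ below, is affine. Their coefficients are analytic in $\rho$ and do not depend on the outer data.

For the correlations between players, (\ref{cov}) allows us to apply Lemma~\ref{rank} with
\[
U_az=(z_1\sigma_a+z_3\sigma'_a,\ z_2\sigma'_a+z_4\sigma_a),\qquad z\cdot Bz=\theta\,(1+O(1/N))\,(z_1^2+z_2^2+2\rho z_3z_4).
\]
Let $\partial$ and $\partial'$ denote derivatives of $P_{ij}$ in the first and second mean vector. To leading order,
\[
\ell=\sum_{i,j}\big(\partial_iP_{ij},\ \partial'_jP_{ij},\ \partial_jP_{ij},\ \partial'_iP_{ij}\big)=(w,w,0,0).
\]
The third entry vanishes because $\sum_iP_{ij}$ does not depend on the first mean, and similarly for the fourth. The players in $\mathcal B\cup\mathcal B'$ contribute $O(k/N)=o(\delta)$ to $\ell$. So the correction (\ref{corr}) equals
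\begin{equation}
w^2\theta\sqrt N+a_3(\nu)+o(1).
\label{e3}
\end{equation}

For $a\in\mathcal B\cup\mathcal B'$, let $P^0_a$ be the probability that $a$ is satisfied in both profiles, computed with the parameters $\omega_0$ and with zero margin for a pure strategy. By tameness the true probability is $P_a^0\exp O(\delta(1+|\nu|))$. There are at most $2k=o(1/\delta)$ such players, so we may use $P^0_a$ for all of them.

The linear map in (\ref{e2}) is invertible, since its determinant is $1-\rho G'(\rho q_\rho)>0$. Call a pair {\em typical} if $M/N'$ lies in a small fixed neighborhood of $Q_\rho$. For all typical pairs, the left side of (\ref{e2}) has norm at least $c|\nu|-C$, and the other factors differ from their leading terms by $\exp O(1+|\nu|)$. We may therefore apply the local limit theorem to (\ref{mult}) and sum over $M$ by dominated convergence. The multinomial prefactor is of order $N^{-(r^2-1)/2}$, and $\nu$ runs through a lattice of dimension $(r-1)^2$ and spacing asymptotic to $\delta$. Uniformly in the outer data, the typical pairs contribute
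\[
(1+o(1))\,C_2(\rho)\,N^{-(r-1)}\,e^{2(\Gamma-\kappa w)\sqrt N}\prod_{a\in\mathcal B\cup\mathcal B'}P_a^0 .
\]
The constant $C_2(\rho)$ is a nondegenerate Gaussian integral in $\nu$ with analytic coefficients. It is therefore analytic near $\rho=1$.

Now sum over the outer data. If $a$ mixes in just one profile, the sum of $P^0_a$ over its pure strategy in the other is exactly $p_*$. If it mixes in both, $P_a^0\le Cp_*^2$. Since $k^2/N\to0$, the average of $C^{|\mathcal B\cap\mathcal B'|}$ over all $\mathcal B,\mathcal B'$ tends to one. The typical pairs thus contribute
\begin{equation}
(1+o(1))\,C_2(\rho)\,m_N^2 .
\label{second}
\end{equation}
The same computation applies to a single profile, with $r$ types and no sum over $M$. The leading terms of (\ref{e1}) and (\ref{e3}) are halved, and we obtain
\begin{equation}
\E Y=(1+o(1))\,C_1m_N,\qquad C_1>0.
\label{first}
\end{equation}
This does not use (\ref{large}). In particular, the mean of $Y$ at $\gamma=0$ is $e^{O(\sqrt N)}$.

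{\em Step 3: distant atypical pairs.} Put $D=\sum_a|\sigma_a-\sigma'_a|^2$, and let $\beta_0>0$ be a small constant, chosen in Step~4. Consider the atypical pairs, omitting those with $D\le\beta_0N$ if $\rho=1$. For these, $Q=M/N'$ stays away from the solutions of (\ref{fix}), while $\pi=P(\rho\tr Q)+o(1)$. So (\ref{mult}) is at most $e^{-cN}$. There are only $e^{O(\sqrt N)}$ choices of outer data and of $M$. By Lemma~\ref{holder}, these pairs contribute $o(1)$.

{\em Step 4: nearby pairs.} Let $\rho=1$ and $D\le\beta_0N$. A player who is pure in one profile and plays differently in the other contributes at least $\frac18$ to $D$. Hence more than $N/2+1$ players use the same pure strategy in both profiles.

Fix $a$, delete it from both profiles, and project $\sigma'_{-a}$ on $\sigma_{-a}$. Let $\lambda$ be the coefficient, and put $\beta\sqrt L=|\sigma'_{-a}-\lambda\sigma_{-a}|$. Then $g_a(\sigma')=\lambda g_a(\sigma)+\beta\zeta$, with $\zeta$ standard and independent of $g_a(\sigma)$. The common pure players force $|\lambda-1|\le2\beta$. The triangle inequality then gives
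\begin{equation}
\beta\ge|\sigma'_{-a}-\sigma_{-a}|\big/(3\sqrt L).
\label{beta}
\end{equation}
A common pure player has the same mean payoffs and the same $\eta_a$ in both profiles. Apply (\ref{loss}) on the event that $\eta_a$ is bounded, absorbing $\eta_a$ and the margin into $h$. Given that this player is satisfied in $\sigma$, it is satisfied in $\sigma'$ with probability at most $1-c\sqrt{D/N}$.

For $D\ge1$, at most $\eps^{-k}\exp(CD\ln(eN/D))$ profiles lie within squared distance $D+1$ of $\sigma$, and $\eps^{-k}=e^{O(\sqrt N)}$. If $\beta_0$ is small, $D\ln(eN/D)$ is a small multiple of $\sqrt{DN}$. So at $\gamma=0$ the good pairs with $D_0\le D\le\beta_0N$ have expected number at most $\exp(C\sqrt N-c\sqrt{D_0N})$. By Lemma~\ref{holder}, they contribute $o(1)$ once the constant $D_0$ is large.

{\em Step 5: very close pairs.} Let $\rho=1$ and $D<D_0$. We claim that these pairs contribute at most
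\begin{equation}
N^C(CN/k)^{k/2}\,\E Y .
\label{close}
\end{equation}
Given $\sigma$, there are $N^C$ choices for everything in $\sigma'$ except the weights $y'_b$ of the common mixers. This proves the claim if $k=0$.

In setting (II), write $J=\sqrt{1-|\gamma|}\,J^0+\sqrt{|\gamma|}\,J^1$, with independent $J^0$ and $J^1$ of reciprocity $0$ and $\pm1$. Let $\G_\sigma$ be generated by $J^1$ and the vectors $\sum_bJ^0_{ab}\sigma_b$ for all $a$. It determines whether $\sigma$ is good, and given $\G_\sigma$ the rows are independent.

Suppose that the weights of the common mixers differ by a vector of norm between $\varrho/2$ and $\varrho$, where $\eps\sqrt N\le\varrho\le C$. By (\ref{beta}), for all but one of these players, the payoff difference between strategies $1$ and $2$ in $\sigma'$ has conditional standard deviation at least $c\varrho/\sqrt N$. So $\sigma'$ is good with conditional probability at most $(C\eps\sqrt N/\varrho)^{k-C}$. A ball of radius $\varrho$ contains at most $(C\varrho/(\eps\sqrt k))^k$ grid points. The product is at most $N^C(CN/k)^{k/2}$. The innermost ball, of radius $\eps\sqrt N$, contains at most $(CN/k)^{k/2}$ points. Adding up $O(\ln N)$ dyadic shells proves (\ref{close}). By (\ref{large}) and (\ref{first}), this is $o(m_N^2)$.

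{\em Step 6: conclusion.} Together with (\ref{second}) and (\ref{first}), Steps~3--5 show that $K_N(\rho)\to C_2(\rho)/C_1^2$ on $[\rho_0,1]$. Lemma~\ref{zeroone} gives the assertion for the game restricted to $S$.

A given player violates a condition involving a strategy outside $S$ with probability at most $e^{-cN}$, and is satisfied within $S$ with probability at least $c\eps$. At $\gamma=0$, restoring these conditions therefore removes at most $N^Ce^{-cN}e^{O(\sqrt N)}$ good profiles on average. By Lemma~\ref{holder} this number is exponentially small for bounded $\theta$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(a)]
For $k=t=\kappa=0$, good profiles are pure equilibria. The statements on $Z_N$ follow from Propositions~\ref{lower} and~\ref{upper}. For $R_N$ we may assume that $\Gamma$ converges. Proposition~\ref{lower} gives the lower bound. It remains to show that in setting (II) there is w.h.p.\ an exact equilibrium with $k$ mixers.

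Fix $\sigma\in\Sigma$ and put $v=e_1-e_2$. Changing the weights of the mixers by a vector $\tilde y$ changes their gaps $v\cdot u_a$ by $W\tilde y/\sqrt L$, where
\[
W_{ab}=v\cdot(A+J_{ab})v\quad(a\ne b\text{ in }\mathcal B),\qquad W_{aa}=0 .
\]
Given $\G_\sigma$, the rows $W_a$ are independent Gaussian vectors. The off-diagonal entries of a row have covariance at least $(1-|\gamma|)(4-Ck/N)I\ge I$. So with conditional probability $1-o(1)$, they all have modulus at least $N^{-2}$. Assume also that all entries of $J$ have modulus at most $N$, which holds w.h.p.

Let $\psi^a$ be a unit vector orthogonal to all rows other than $W_a$, chosen as a function of those rows. The part of $\psi^a$ outside coordinate $a$ has norm at least $N^{-5}$, since otherwise the term $W_{ba}\psi^a_a$ would dominate in $W_b\cdot\psi^a=0$. Given such a $\psi^a$, the probability that $|W_a\cdot\psi^a|<N^{-6}$ is at most $1/N$. The vectors $\psi^a/(W_a\cdot\psi^a)$ are the columns of $W^{-1}$. Thus, outside an event of conditional probability $o(1)$, all these columns have norm at most $N^6$.

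The good profiles for which this exceptional event occurs have expected number $o(\E Y)$. By Proposition~\ref{upper}, w.h.p.\ some good profile avoids it. For that profile, a change with $|\tilde y|\le\sqrt L\,k\eps N^6\le N^{-4}$ makes all mixers exactly indifferent between $1$ and $2$. It moves every payoff by at most $N^{-3}$, so the margins $N^{-2}$ preserve all other inequalities. The result is a Nash equilibrium with $k$ mixers and $n/N=x^*+O(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(b)]
We use Gordon's inequality~\cite{Gordon} in the following form. Let $X_{\sigma,l}$ and $X'_{\sigma,l}$ be finite centered Gaussian arrays. Suppose their covariances agree for entries with the same $\sigma$, and those of $X$ are no larger for entries with different $\sigma$. Then for any numbers $\mu_{\sigma,l}$,
\[
\PP(\exists\sigma\ \forall l:\ X_{\sigma,l}\ge\mu_{\sigma,l})\ \ge\ \PP(\exists\sigma\ \forall l:\ X'_{\sigma,l}\ge\mu_{\sigma,l}).
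\]
Take $k=0$. For $\sigma\in\Sigma$ and $e_j\ne\sigma_a$, let $X_{\sigma,(a,j)}=(\sigma_a-e_j)\cdot g_a(\sigma)$. With thresholds read off from (\ref{u}), the left side is the probability that $\Sigma$ contains an equilibrium.

Fix $\kappa>0$, and choose $\theta_0>0$ with $\chi+w^2\theta_0/2>\kappa w$. Let $X^0$ be the same array at reciprocity $\gamma_0=\theta_0/\sqrt N$. For large $N$, $t=(\gamma-\gamma_0)/(L-\gamma_0)$ lies in $[0,1/L]$, and $\gamma-(1-t)\gamma_0=tL$. With one more independent standard Gaussian $\zeta$, put
\[
X'_{\sigma,(a,j)}=\sqrt{1-t}\,X^0_{\sigma,(a,j)}+\sqrt t\,(\zeta-\eta_{aj}).
\]
Consider the entries $(\sigma,(a,j))$ and $(\sigma',(b,l))$. By (\ref{cov}), their covariance in $X$ minus that in $X'$ is $t$ times
\[
\begin{cases}
[(\sigma_a-e_j)\cdot\sigma'_a]\,[(\sigma'_b-e_l)\cdot\sigma_b]-1,&a\ne b,\\[2pt]
L^{-1}(\sigma_{-a}\cdot\sigma'_{-a})\,(\sigma_a-e_j)\cdot(\sigma'_a-e_l)-1-\delta_{jl},&a=b.
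\end{cases}
\]
Both expressions are nonpositive, and both vanish if $\sigma=\sigma'$. So Gordon's inequality applies. The event on its right side occurs whenever $\zeta\ge-\kappa/2$ and there is a good profile in setting (I) at reciprocity $\gamma_0$. By Proposition~\ref{upper}, $\liminf\PP(R_N=0)\ge\Phi(\kappa/2)$. Let $\kappa\to\infty$.
\end{proof}

\section{The Disordered Hawk-Dove Game and Other Examples}

We now take $\gamma=0$ and restore $\Delta$. If $x^*$ is evolutionarily stable, then $z\cdot Az<0$ for every nonzero $z$ supported on $S$ with sum zero. Taking $z=e_i-e_j$ shows that each term of (\ref{chi}) is positive. Hence {\em every regular evolutionarily stable mixed strategy is purified by independent Gaussian pair disorder}. For $r=2$ there is only one term, and the converse holds too.

In the hawk-dove game of ref.~\cite{Lassig},
\[
A=\begin{pmatrix}1-c&2\\0&1\end{pmatrix},\qquad c>1,
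\]
hawks have frequency $1/c$, and $\chi=c\,\varphi(\Phi^{-1}(1/c))/\sqrt2$. W.h.p.\ there are of the order of $N^{-1/2}e^{\chi\sqrt N/\Delta}$ ways to label the individuals as hawks and doves so that none gains by changing. The coordination game with the $2\times2$ unit matrix has $\chi=-1/\sqrt\pi$ at its mixed equilibrium. Sustaining that equilibrium takes asymptotically $4\sqrt{N/\pi}/(\Delta\ln N)$ mixers.

In rock-paper-scissors with gain $a>0$ and loss $b>0$, all $w_{ij}$ equal $1/(4\sqrt\pi)$, so $\chi=3(a-b)/(4\sqrt\pi)$. The uniform equilibrium is purified exactly when $a>b$, which is also the condition for the replicator dynamics to spiral inwards.

In general, however, purification is not the same as dynamical stability. For
\[
A=\begin{pmatrix}0&-3&3\\-3&0&3\\1&1&-2\end{pmatrix}
\]
the uniform equilibrium is regular and is a saddle of the replicator dynamics. Without disorder, no pure equilibrium contains both strategies $1$ and $2$, because the gains from the switches $1\to2$ and $2\to1$ add up to $6$. Yet $\chi=3/(2\sqrt\pi)>0$. Disorder of any fixed strength thus creates pure equilibria near $x^*$ for large $N$.

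\section{Results and Discussion}

Quenched Gaussian disorder separates the regular mixed equilibria of a game into two classes. The reason is the small term $-A\sigma_a/\sqrt L$ in (\ref{u}), which says that nobody plays against themselves. Without it, the probabilities of being content with each pure strategy would add up to one. With it, they add up to about $1+\chi/(\Delta\sqrt N)$, and the effect is compounded over $N$ players.

When $\chi<0$, the deficit is made up by mixers. Each of $k$ mixers can be chosen in about $N/k$ ways, and its indifference condition has an admissible solution with probability about $\sqrt{k/N}$. For $k$ near $\sqrt N$ the net gain is $N^{1/4}$ per mixer, which explains the constant $4$ in Theorem~\ref{thm1}. Reciprocity competes with this effect on the scale $\gamma\sim N^{-1/2}$ and overrides it when $\gamma$ is fixed.

Several questions remain. We have not determined the number of pure equilibria for fixed $\gamma>0$, the exact fraction of mixers for fixed $\gamma<0$, or the crossover for negative $\gamma$ between the scales $N^{-1/2}$ and $1$. The proofs use Gaussian disorder throughout. Finally, they establish that the equilibria exist, but do not say whether a population evolving by imitation or by birth and death can reach them.

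\begin{thebibliography}{99}
\bibitem{MS} J. Maynard Smith, {\em Evolution and the Theory of Games} (Cambridge University Press, 1982).
\bibitem{Harsanyi} J. C. Harsanyi, Int. J. Game Theory {\bf 2}, 1 (1973).
\bibitem{Lassig} M. L\"assig, {\em Quantum game theory}, arXiv:cond-mat/0206093.
\bibitem{Kalai} E. Kalai, Econometrica {\bf 72}, 1631 (2004).
\bibitem{AS} Y. Azrieli and E. Shmaya, {\em Lipschitz games}, Math. Oper. Res. {\bf 38}, 350 (2013); arXiv:1107.1520.
\bibitem{RS} Y. Rinott and M. Scarsini, Games Econ. Behav. {\bf 33}, 274 (2000).
\bibitem{MB} A. McLennan and J. Berg, Games Econ. Behav. {\bf 51}, 264 (2005).
\bibitem{TE} F. Tanaka and S. F. Edwards, J. Phys. F {\bf 10}, 2769 (1980).
\bibitem{GRY} H. Gutfreund, J. D. Reger and A. P. Young, J. Phys. A {\bf 21}, 2775 (1988).
\bibitem{GBB} J. Garnier-Brun, M. Benzaquen and J.-P. Bouchaud, {\em Unlearnable games and ``satisficing'' decisions: a simple model for a complex world}, arXiv:2312.12252.
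\bibitem{CG} D. Chan and T. Galla, {\em Complex dynamics in the Sherrington-Kirkpatrick game}, arXiv:2607.02422.
\bibitem{MSS} D. Minzer, A. Sah and M. Sawhney, {\em On perfectly friendly bisections of random graphs}, Ann. Probab. {\bf 52} (2024).
\bibitem{ACKK} M. Anastos, O. Cooley, M. Kang and M. Kwan, {\em Partitioning problems via random processes}, J. London Math. Soc. (2024).
\bibitem{MM} W. Misiak and J. Miekisz, {\em Phase transitions in stochastic evolutionary games with heterogeneous players and quenched disorder}, arXiv:2612.34395.
\bibitem{RW} R. W. Robinson and N. C. Wormald, Random Struct. Algorithms {\bf 5}, 363 (1994).
\bibitem{HS} J. Hofbauer and W. H. Sandholm, Econometrica {\bf 70}, 2265 (2002).
\bibitem{Kane} D. M. Kane, Comput. Complexity {\bf 20}, 389 (2011).
\bibitem{Belyaev} Yu. K. Belyaev, Theory Probab. Appl. {\bf 4}, 402 (1959).
\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, Adv. Math. {\bf 280}, 643 (2015).
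\bibitem{Prekopa} A. Pr\'ekopa, Acta Sci. Math. (Szeged) {\bf 34}, 335 (1973).
\bibitem{DP} B. Derrida and Y. Pomeau, Europhys. Lett. {\bf 1}, 45 (1986).
\bibitem{Gordon} Y. Gordon, Israel J. Math. {\bf 50}, 265 (1985).
\end{thebibliography}

\end{document}
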